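# On the Approximability of Two-Stage Adaptive Linear Optimization over Every Uncertainty Set with a Bounded Adaptability Gap

Claude

*Autonomous unpublished manuscript*

We consider two-stage adaptive linear optimization with continuous variables, non-negative costs and a non-negative right hand side, $m$ of whose entries range over a compact convex set $U$. Bertsimas and Goyal showed that a static robust solution is within a factor two of optimal when $U$ is symmetric or positive. For each such set, and more generally for each set with a bounded adaptability gap, we determine how much better one can do with a given amount of computation, up to polylogarithmic factors in the exponent of the running time.

The answer is a statistical quantity. Let $\rho_s(U)$ be the largest factor by which maximizing over $U$ against $s$ samples from a weight vector overestimates the true maximum in expectation. Then $\rho_1(U)$ is the adaptability gap. For fixed $\epsilon>0$, a list of $2^{O(s\log^2m)}$ scenarios that depends only on $U$ gives the ratio $\rho_s(U)+\epsilon$ on every instance. Conversely, under the non-uniform Exponential Time Hypothesis (ETH) and for large $s\ge\log^2m$, no algorithm attains the ratio $\rho_s(U)-\epsilon$ in time $2^{s/\mathrm{polylog}\,s}$ times a polynomial, even if it is designed for the single set $U$. The hard instances use additional rows with zero right hand side. We also prove an unconditional lower bound for decision rules. Finally, under ETH, no polynomial-time algorithm improves the guarantees 2, 2 and 4 that Bertsimas and Goyal proved for static solutions of stochastic and adaptive problems.

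*Key words:* robust optimization; adaptive optimization; adaptability gap; scenario approximation; hardness of approximation

*MSC2000 Subject Classification:* Primary: 90C47, 90C60; Secondary: 90C15

---

**1. Introduction.** In an adaptive optimization problem, some decisions are postponed until the uncertain parameters are known, and the worst-case cost over an uncertainty set is minimized. The model was introduced by Ben-Tal et al. [3] and is intractable in general; see Poss et al. [21] for a recent account of its exact complexity. The uncertainty set is chosen by the modeler. It is therefore important to know how this choice affects the quality of the solutions that can be computed.

Bertsimas and Goyal [4] gave a first answer. If the right hand side lies in a symmetric or positive set, a static solution costs at most twice the adaptive optimum. The same factor holds against the stochastic optimum under a symmetric measure, and a factor four holds for the adaptive problem when costs are uncertain too. Bertsimas et al. [6] extended such bounds to sets with a given degree of symmetry. Later work studied richer policies, including affine policies [5] and policies built from a dominating simplex [2].

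These results analyze particular policies, and an example on which a policy fails does not exclude a better algorithm. Feige et al. [14] proved a nearly logarithmic hardness of approximation for covering problems over sets of the form $\{b\in[0,1]^m\mid\sum_jb_j\le k\}$, and El Housni and Goyal [13] matched it with affine policies. Those sets have an unbounded adaptability gap. Two-stage stochastic linear problems are #P-hard at very high accuracy [12, 15]. To our knowledge, the published results do not say whether the factor two can be improved for symmetric sets, or what the best ratio is for a given set.

In this paper, we answer these questions for every set with a bounded gap. The adaptability gap is the first term of a non-increasing sequence that measures how much the set overfits a sample. The $s$-th term of this sequence is, up to $\epsilon$ and under a standard complexity hypothesis, the best ratio achievable in time roughly exponential in $s$. It is achieved by solving one linear program on a fixed list of scenarios.

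**1.1 Models.** We consider the following problem $\Pi_{Adapt}(U)$:

$$
\begin{aligned}
z_{Adapt}=\min\quad & c^Tx+\max_{b\in U}d^Ty(b)\\
& Ax+By(b)\ge b,\quad A'x+B'y(b)\ge b',\quad x,\,y(b)\ge0,\qquad\forall b\in U.
\end{aligned}\tag{1.1}
$$

The data are rational, $c,d,b'\ge0$, and the matrices have arbitrary signs. This is the model of [4] with continuous variables and with the deterministic rows written separately. An *instance* consists of all data other than $U$. We assume that it is feasible, and write $L$ for its encoding length. The *robust* problem requires $y(b)$ to be constant, and has value $z_{Rob}$. The *rank* of a policy is the dimension of the span of $\{y(b)\mid b\in U\}$.

The set $U\subset\mathbb R^m_+$, $m\ge2$, is compact and convex. We scale the rows so that $\max_{b\in U}b_j=1$ for every $j$. Let $e$ be the vector of ones, let $\Delta$ be the probability simplex in $\mathbb R^m$, and define

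$$h(w)=\max_{b\in U}w^Tb,\qquad \gamma(U)=1\big/\min_{w\in\Delta}h(w).$$

On $\mathbb R^m_+$, the function $h$ is sublinear and non-decreasing, and $h(v)\le e^Tv$. We show in Lemma 2.1 that $\gamma(U)$ is the supremum of $z_{Rob}/z_{Adapt}$ over all instances, so we call it the *adaptability gap* of $U$. Following [4], $U$ is *positive* if it lies in a centrally symmetric convex subset of $\mathbb R^m_+$ whose center belongs to $U$. Symmetric sets are positive.

**DEFINITION 1.1** *For $w\in\Delta$, let $\hat w_s\in\Delta$ be the empirical distribution of $s$ independent indices drawn from $w$, and let $g_s(w)=\mathbb E[h(\hat w_s)]$. The overfitting ratio of $U$ at sample size $s$ is*

$$\rho_s(U)=\max_{w\in\Delta}\frac{g_s(w)}{h(w)}.$$

This is not a measure of uniform convergence. For $U=[0,1]^m$, the error $\max_{b\in U}|b^T(\hat w_s-w)|$ can be close to one when $s\ll m$, and yet $\rho_s(U)=1$ for all $s$.

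**DEFINITION 1.2** *A scenario list is a finite set $P\subset\mathbb R^m_+$ such that each $p\in P$ satisfies $p\le b$ for some $b\in U$. We write $h_P(w)=\max_{p\in P}w^Tp$, and $z_P$ for the value of the linear program obtained from (1.1) by replacing $U$ with $P$.*

An algorithm *approximates* a problem of value $z$ within $\alpha$ if it returns a number in $[z,\alpha z]$. For a fixed set $U$, we model algorithms as families of Boolean circuits that may depend on $U$ in any way. Thus all preprocessing of $U$ is free.

ETH states that satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$ [16]. By *non-uniform ETH* we mean that, for some $c_0>0$ and all large $n$, it requires circuits of size $2^{c_0n}$. We write $\log$ for the binary logarithm and $[m]$ for $\{1,\dots,m\}$. Throughout, $\gamma$ is a fixed integer, $\epsilon>0$ is fixed, and $\delta\le1/3$ is the reciprocal of an integer. Hidden constants may depend on these three numbers.

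**1.2 Our Contributions.** Let $U$ be any set with $\gamma(U)\le\gamma$. For positive sets one can take $\gamma=2$.

**Approximation Threshold.** Our main result has three parts.

- (i) A list of $2^{O(s\log^2m)}$ scenarios approximates every instance within $\rho_s(U)+\epsilon$ (Theorem 2.1).
- (ii) For large $s$, there is an instance on which every policy with ratio below $\rho_s(U)-\epsilon$ has rank $2^{\Omega(s)}$ (Theorem 3.1).
- (iii) Under non-uniform ETH and for large $s\ge\log^2m$, the ratio $\rho_s(U)-\epsilon$ cannot be attained by circuits of size $2^{s/\mathrm{polylog}\,s}\,\mathrm{poly}(L)$ (Theorem 4.1).

Part (iii) assumes no structure in $U$ beyond the bounded gap. Together with (i), it gives the exact threshold for algorithms that are quasi-polynomial in $m$ and polynomial in $L$, for every family of sets with uniformly bounded gap (Corollary 4.1). Table 1 gives examples.

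| Uncertainty set in $\mathbb R^m_+$ | Gap $\rho_1$ | Overfitting ratio $\rho_s$ |
|---|---|---|
| Hypercube | $1$ | $1$ |
| Ellipsoid | at most $2$ | at most $1+1/\sqrt s$ |
| Symmetric budget set, deviation $\theta$, budget $\Gamma$ | $\frac{1+\theta}{1+\theta\Gamma/m}$ | $\rho_1$, for $s\le\Gamma$ |
| Product of $k$ copies of $U_0$ | $\gamma(U_0)$ | at least $(1-s/k)\rho_1$ |

Table 1: Overfitting ratios of some uncertainty sets (see Section 5.1).

**Optimality of Static Solutions.** Under ETH, no polynomial-time algorithm improves any of the factors 2, 2 and 4 of [4] by a constant (Theorem 5.1). For the stochastic problem this holds for independent uniform demands, with a superpolynomially large recourse cost.

**Extensions.** If error is measured by constraint violation, analogues of (i) and (iii) hold for all compact convex sets and data of arbitrary signs (Theorem 6.1). For multi-stage problems over a product of stage-wise sets with bounded gap, the quasi-polynomial threshold is the same as for two stages (Theorem 6.2).

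**Earlier Ideas.** Building a policy from dominating scenarios follows Ben-Tal et al. [2]. Enumerating empirical distributions goes back to Lipton et al. [18]. Cheng et al. [10] use it to maximize functions on a simplex; they give sufficient conditions for an approximation scheme, and hard examples when a condition fails. Lemma 2.3 uses the conditioning technique of Raghavendra and Tan [22] and Brandão and Harrow [9]. Section 3 uses the barycentric spanners of Awerbuch and Kleinberg [1]. Section 4 uses Dinur's short PCP [11], and its hashing step is in the spirit of the gap reduction of Lin [17]. The new elements are the characterization by $\rho_s$ and a reduction that works inside an arbitrary set.

**Outline.** Section 2 constructs the scenario lists. Sections 3 and 4 prove the two lower bounds. Section 5 treats static solutions, and Section 6 gives the extensions.

**2. Approximation by Scenario Lists.** In this section, we prove the following theorem.

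**THEOREM 2.1** *Let $\gamma(U)\le\gamma$ and $s\ge1$. With $2^{O(s\log^3m)}$ operations and calls to a linear optimization oracle for $U$, one can compute a number $\alpha\le\rho_s(U)+\epsilon$ and a scenario list $P$ such that*

$$|P|\le2^{O(s\log^2m)},\qquad h\le\alpha h_P\ \text{ on }\Delta.$$

*The entries of the scenarios have $O(1)$ bits. For every instance, $z_P\le z_{Adapt}\le\alpha z_P$, and an optimal solution for $P$ yields a feasible policy of rank at most $|P|$ and cost at most $\alpha z_P$.*

We begin with some basic properties. The monotonicity in (a) is familiar from sample average approximation [19], and the scaling argument in (c) is that of [4].

**LEMMA 2.1** *For all $w\in\Delta$ and $s\ge1$:*

*(a) $h(w)\le g_{s+1}(w)\le g_s(w)\le h(w)+\sqrt{m/s}$.*

*(b) $\ln\mathbb E\exp\big(\lambda(h(\hat w_s)-g_s(w))\big)\le\lambda^2/(8s)$ for all real $\lambda$. Hence $h(\hat w_s)$ deviates from its mean by $\delta$ or more in a given direction with probability at most $\exp(-2\delta^2s)$.*

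*(c) $U$ contains a point $u\ge e/\gamma(U)$, and $\rho_1(U)=\gamma(U)=\sup z_{Rob}/z_{Adapt}$. If $U$ is positive, then $\gamma(U)\le2$.*

PROOF. The first inequality in (a) is Jensen's. The second follows from convexity, since $\hat w_{s+1}$ is the average of the $s+1$ empirical distributions that omit one sample. For the third,

$$g_s(w)-h(w)\le\mathbb E\|\hat w_s-w\|_1\le\sum_j\sqrt{w_j/s}\le\sqrt{m/s}.$$

Changing one sample changes $h(\hat w_s)$ by at most $1/s$, so (b) is the bounded differences inequality [20].

The point $u$ exists by the minimax theorem. Since $g_1\equiv1$, we have $\rho_1(U)=\gamma(U)$. For any feasible policy, $\gamma(U)\cdot(x,y(u))$ is a feasible static solution. Conversely, the instance with no first stage, $B=I$ and $d=w$ has gap $1/h(w)$. If $U$ is positive with center $u^0$, then $2u^0-b\ge0$ for all $b\in U$. Thus $u^0\ge e/2$ and $h\ge1/2$ on $\Delta$. $\square$

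Parts (a) and (b), and the next three lemmas, use only that $U\subset[0,1]^m$.

**LEMMA 2.2** *If $h\le\alpha h_P+\beta$ on $\Delta$, where $\alpha>0$, then for every $b\in U$ there is a probability vector $\lambda(b)$ on $P$ with $b\le\alpha\sum_p\lambda_p(b)\,p+\beta e$.*

PROOF. The hypothesis gives $\min_{w\in\Delta}\max_\lambda w^T(\alpha\sum_p\lambda_pp+\beta e-b)\ge0$. Exchange the minimum and the maximum. $\square$

A bound on $\rho_s$ says that a sample predicts the optimal *value*. It does not say that a scenario which is optimal for the sample is good for $w$. We therefore optimize against posterior means.

Let $\pi$ be a finitely supported distribution on $\Delta$. Draw $w$ from $\pi$, and then draw indices $J_1,J_2,\dots$ independently from $w$. Put $r=\lceil\delta^{-2}\ln m\rceil$. For each $k\in\{0,s,\dots,(r-1)s\}$ and each $z\in[m]^k$ of positive probability, let

$$w^z=\mathbb E[w\mid(J_1,\dots,J_k)=z].$$

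Take a maximizer of $(w^z)^Tb$ over $U$, round its entries down to multiples of $\delta$, and call the result $p^z$. These vectors form a scenario list $P(\pi)$ with at most $m^{rs}$ elements.

**LEMMA 2.3** *If $g_s\le\alpha h+\beta$ on $\Delta$, where $\alpha\ge1$, then*

$$\mathbb E_\pi[h(w)]\le\alpha\,\mathbb E_\pi[h_{P(\pi)}(w)]+\beta+2\alpha\delta.$$

PROOF. Let $H_k$ be the conditional entropy of $J_{k+1}$ given $J_1,\dots,J_k$, in natural units. The indices are exchangeable, so $\ln m\ge H_0\ge H_1\ge\dots\ge0$. Hence some $k\in\{0,s,\dots,(r-1)s\}$ satisfies $H_k-H_{k+s}\le\delta^2$.

Put $Z=(J_1,\dots,J_k)$ and $Y=(J_{k+1},\dots,J_{k+s})$. Given $Z=z$, each coordinate of $Y$ has law $w^z$. Let $D_z$ be the relative entropy of the conditional law of $Y$ with respect to the product law $(w^z)^{\otimes s}$. By the chain rule,

$$\mathbb E[D_Z]=\sum_{i=0}^{s-1}(H_k-H_{k+i})\le s\delta^2.$$

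Let $F(Y)$ be the value of $h$ at the empirical distribution of $Y$. The variational formula for relative entropy [8, Chapter 4] and Lemma 2.1(b) give

$$\lambda\big(\mathbb E[F(Y)\mid Z=z]-g_s(w^z)\big)\le D_z+\lambda^2/(8s).$$

Taking $\lambda=2\delta s$ and averaging over $z$, we get $\mathbb E[F(Y)]\le\mathbb E[g_s(w^Z)]+\delta$. Conditioning on $w$ instead, we get $\mathbb E[F(Y)]=\mathbb E[g_s(w)]\ge\mathbb E[h(w)]$. Therefore,

$$\mathbb E[h(w)]\le\alpha\,\mathbb E[h(w^Z)]+\beta+\delta\le\alpha\,\mathbb E[(w^Z)^Tp^Z]+\beta+2\alpha\delta.$$

Finally, $\mathbb E[(w^Z)^Tp^Z]=\mathbb E[w^Tp^Z]\le\mathbb E[h_{P(\pi)}(w)]$. $\square$

**LEMMA 2.4** *Given $s$ and multiples $\alpha\in[1,\gamma]$ and $\beta\in[0,1]$ of $\delta$, a procedure using $2^{O(s\log^3m)}$ operations and oracle calls either reports failure, or returns a list $P$ of size $2^{O(s\log^2m)}$ with*

$$h\le\alpha h_P+\beta+4\alpha\delta\quad\text{on }\Delta.\tag{2.1}$$

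*It does not fail if $g_s\le\alpha h+\beta$ on $\Delta$.*

PROOF. Let $K$ be the least positive integer with

$$\delta^2K\ge rs\ln m+\ln(1+3\delta^{-1}K\ln m).$$

Then $K=O(s\log^2m)$. Start with $P=\emptyset$ and with the set $V$ of all empirical distributions of $K$ indices, so that $|V|\le m^K$. In each round, let $\pi$ be uniform on $V$, add $P(\pi)$ to $P$, and delete from $V$ every $v$ with

$$X(v):=\alpha h_{P(\pi)}(v)+\beta+3\alpha\delta-h(v)\ge0.$$

Report failure if less than a fraction $\delta/3$ of $V$ is deleted. Stop when $V$ is empty.

We always have $X\le3\alpha$. If $g_s\le\alpha h+\beta$, Lemma 2.3 gives $\mathbb E_\pi[X]\ge\alpha\delta$, so the procedure does not fail.

A successful run has at most $1+3\delta^{-1}K\ln m$ rounds, so $\ln|P|\le\delta^2K$. The total work is $m^{O(K)}$. For any $w\in\Delta$, Hoeffding's lemma and the maximal inequality for sub-Gaussian variables [8, Chapter 2] give

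$$\mathbb E[h_P(\hat w_K)]\le h_P(w)+\sqrt{\ln|P|/(2K)}\le h_P(w)+\delta.$$

Every possible value of $\hat w_K$ was deleted in some round. Hence

$$h(w)\le\mathbb E[h(\hat w_K)]\le\alpha\,\mathbb E[h_P(\hat w_K)]+\beta+3\alpha\delta,$$

and (2.1) follows. $\square$

**PROOF OF THEOREM 2.1.** Run the procedure with $\beta=0$ and the multipliers $1,1+\delta,\dots,\gamma$ in turn. The first success occurs at a multiplier $\alpha_0\le\min\{\gamma,\rho_s(U)+\delta\}$. Since $h\ge1/\gamma$ on $\Delta$, (2.1) gives $(1-4\gamma^2\delta)h\le\alpha_0h_P$. Put $\alpha=\alpha_0/(1-4\gamma^2\delta)$. For $\delta$ small in terms of $\gamma$ and $\epsilon$, we have $1\le\alpha\le\rho_s(U)+\epsilon$.

Each scenario is dominated by a point of $U$, so $z_P\le z_{Adapt}$. Let $x$ and $y(p)$, $p\in P$, be optimal for $P$, and take $\lambda(b)$ from Lemma 2.2. Consider the first-stage decision $\alpha x$ and the recourse $\alpha\sum_p\lambda_p(b)y(p)$. They cover $b$ by Lemma 2.2, and they cover $b'$ because $\alpha\ge1$ and $b'\ge0$. The cost is at most $\alpha z_P$, and the rank is at most $|P|$. $\square$

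**3. Lower Bound for Policies of Low Rank.** A policy with $K$ static pieces has rank at most $K$, and one with $K$ affine pieces has rank at most $K(m+1)$. A polynomial policy of degree $k$ has rank at most $(m+1)^k$. The next theorem covers all of these, even if the pieces or basis functions are chosen after seeing the instance. It needs no complexity hypothesis.

**THEOREM 3.1** *Let $\gamma(U)\le\gamma$ and $\delta\le\epsilon/(3\gamma^2)$. There is an instance with $B\ge0$, no first stage and no deterministic rows on which, for every $s$, each feasible policy of rank at most $\delta\exp(2\delta^2s)$ costs at least $(\rho_s(U)-\epsilon)\,z_{Adapt}$.*

PROOF. Let $P$ consist of $e/\gamma$ and all points of $U$ rounded down to multiples of $\delta$. This is a scenario list by Lemma 2.1(c). Let the columns of $B$ be the elements of $P$, each with cost one. Every $b\in U$ is at most its rounding plus $\gamma\delta\cdot(e/\gamma)$, so $z_{Adapt}\le1+\gamma\delta$.

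Consider a feasible policy of cost $Z$ and rank $D\le\delta\exp(2\delta^2s)$. For $J\in[m]^s$, let $v_J$ be the empirical distribution of $J$. Let $b_J\in U$ attain $h(v_J)$, and put $y_J=y(b_J)$.

Among the vectors $y_J$, choose a basis of their span with maximum volume, and let $\bar y$ be the sum of the basis vectors. By Cramer's rule, each $y_J$ has coefficients in $[-1,1]$ in this basis. The basis vectors are non-negative, so

$$y_J\le\bar y\ \text{ for all }J,\qquad\sum_p\bar y_p\le DZ.$$

Let $w$ attain $\rho_s(U)$. Feasibility gives

$$h(v_J)\le\sum_py_{J,p}\,v_J^Tp\le Z(h(w)+\delta)+\sum_p\bar y_p\,\mathbf 1\{v_J^Tp>h(w)+\delta\}.$$

Now draw $J$ from $w^{\otimes s}$. Since $w^Tp\le h(w)$, Hoeffding's inequality bounds the probability of each event by $\exp(-2\delta^2s)$. Thus

$$g_s(w)\le Z(h(w)+2\delta)\le Z(1+2\gamma\delta)h(w).$$

Therefore $Z/z_{Adapt}\ge\rho_s(U)/\big((1+\gamma\delta)(1+2\gamma\delta)\big)\ge\rho_s(U)-3\gamma^2\delta$. $\square$

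**4. Lower Bound for General Algorithms.** We now show that no other algorithm does substantially better than a scenario list.

**THEOREM 4.1** *Assume non-uniform ETH. There is $\kappa=\kappa(\gamma,\epsilon)$ such that for every $C$ there is $s_0=s_0(\gamma,\epsilon,C)$ with the following property. If $\gamma(U)\le\gamma$ and $s\ge\max\{s_0,\log^2m\}$, then no family of circuits of size*

$$2^{s/(\log s)^\kappa}\,L^C$$

*approximates $\Pi_{Adapt}(U)$ within $\rho_s(U)-\epsilon$. This holds even for instances with $b'=0$ and no first stage.*

The proof has two steps. We first turn a formula into a linear system that has a concentrated solution if the formula is satisfiable, and only spread solutions otherwise. We then map concentrated solutions to small samples from $w$, which $U$ overfits, and spread solutions to large samples, which it does not.

**4.1 Concentrated and Spread Solutions.** We use the PCP theorem with quasi-linear size [11] in the following form. There are constants $a_0,\eta>0$ and a polynomial-time map from 3-CNF formulas $\phi$ with $n$ clauses, $n$ large, to 3-CNF formulas $\psi$ with at most $n(\log n)^{a_0}$ clauses. If $\phi$ is satisfiable, so is $\psi$. Otherwise, every assignment violates at least a fraction $\eta$ of the clauses of $\psi$.

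Put $\ell=\lceil n/\log n\rceil$, and call the elements of $\Sigma=\{0,\dots,2^\ell-1\}$ *labels*.

**LEMMA 4.1** *For large $n$ there is $t\le(\log n)^{O(1)}$, depending only on $n$ and $\delta$, with the following property. Given $\phi$ with $n$ clauses and an integer $R\ge1$, one can construct in time $2^{O(\ell+t\log(R\ell))}$ a system of homogeneous linear equations in non-negative variables, which include $p_i(a)$ for $i\in[t]$ and $a\in\Sigma$. In every solution, $\sigma=\sum_ap_i(a)$ does not depend on $i$. Moreover:*

*(a) If $\phi$ is satisfiable, there is a solution in which every $p_i$ is a standard unit vector.*

*(b) If $\phi$ is unsatisfiable, every solution with $\sigma=1$ satisfies*

$$\frac1t\sum_{i=1}^t\ \sum_{a:\,p_i(a)>1/R}p_i(a)\le3\delta.$$

PROOF. *Blocks.* Let $G=\lceil(\log n)^{a_0+2}\rceil$. Repeating the whole list of clauses if necessary, assume that $\psi$ has $M$ clauses with $G\le M\le n(\log n)^{a_0}$. Split them into $G$ groups of at most $2M/G$ clauses each. Fix an integer $r$ with $(1-\eta/2)^r\le\delta$. A *block* is an ordered $r$-tuple of groups, and $t=G^r$ is the number of blocks.

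If $\phi$ is unsatisfiable, every assignment violates a clause in at least $\eta G/2$ groups. It therefore satisfies all the clauses of at most $\delta t$ blocks.

A block involves at most $6rn/(\log n)^2\le\ell$ Boolean variables, so its assignments can be written as labels. Let $\Sigma_i\subset\Sigma$ be the set of assignments to block $i$ that satisfy all its clauses.

*The system.* Let $q$ range over the first $R\ell/\delta$ primes, and let $\tau$ range over $(\mathbb Z/q\mathbb Z)^t$. For each pair $(q,\tau)$, introduce the following non-negative variables:

- a weight $\mu^{q,\tau}$;
- a variable $x^{q,\tau}_v$ for each Boolean variable $v$ of $\psi$;
- a variable $p^{q,\tau}_i(a)$ for each block $i$ and each $a\in\Sigma_i$ with $a\equiv\tau_i\pmod q$.

For all other labels, read $p_i^{q,\tau}(a)$ as zero. The equations are

$$\sum_ap^{q,\tau}_i(a)=\mu^{q,\tau},\qquad\sum_{a\text{ sets }v\text{ true}}p^{q,\tau}_i(a)=x^{q,\tau}_v,\qquad\sum_\tau p^{q,\tau}_i(a)=p_i(a).\tag{4.1}$$

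They are imposed for all values of the free indices, with $v$ restricted to the variables of block $i$. The primes are at most $(R\ell/\delta)^2$, which gives the bound on the size. For all $i$ and $q$, we have $\sum_ap_i(a)=\sum_\tau\mu^{q,\tau}$, so $\sigma$ is well defined.

*Part (a).* Restrict a satisfying assignment of $\psi$ to the blocks to get labels $a_1,\dots,a_t$. For each $q$, put weight one on $\tau=(a_i\bmod q)_i$, and set the variables of this pair $(q,\tau)$ according to the assignment.

*Part (b).* Fix a solution with $\sigma=1$. Call $a$ *heavy* for block $i$ if $p_i(a)>1/R$. Each block has fewer than $R$ heavy labels. Call $a$ *ambiguous* for $i$ and $q$ if it is congruent modulo $q$ to a heavy label $a'\ne a$ of block $i$.

A positive integer below $2^\ell$ has fewer than $\ell$ prime factors. Hence each pair $(i,a)$ is ambiguous for at most a fraction $\delta$ of our primes. We can therefore fix $q$ with

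$$\frac1t\sum_ip_i(\text{ambiguous labels})\le\delta.\tag{4.2}$$

Consider $\tau$ with $\mu^{q,\tau}>0$. Each $\pi_i=p^{q,\tau}_i/\mu^{q,\tau}$ is a probability distribution on a single residue class. Call $i$ *decided* if some label has $\pi_i(a)>1/2$. By the second equation in (4.1), this label agrees with the global assignment that sets $v$ true exactly when $x^{q,\tau}_v>\mu^{q,\tau}/2$. The label belongs to $\Sigma_i$, so this assignment satisfies every decided block. Thus at most $\delta t$ blocks are decided.

Suppose that $i$ is not decided and its residue class contains a heavy label $a'$. All other labels in the class are ambiguous, and they have total probability $1-\pi_i(a')\ge1/2$. In every case, therefore,

$$\pi_i(\text{heavy labels})\le\mathbf 1\{i\text{ is decided}\}+2\,\pi_i(\text{ambiguous labels}).$$

Average over $i$, multiply by $\mu^{q,\tau}$ and sum over $\tau$. By (4.1) and (4.2), the result is (b). $\square$

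We call the labels that are not heavy *light*, and use the following fact about them.

**(F)** *If $R\le2^\ell$, every non-negative vector on $\Sigma$ with sum at most one and entries at most $1/R$ is dominated by a convex combination of uniform distributions on $R$-element sets.*

To see this, raise the entries, keeping them at most $1/R$, until they sum to one. The vertices of the polytope of such vectors are the uniform distributions on $R$-element sets.

Next we turn the system into a recourse problem. Given rational vectors $v_{i,a}\in\Delta$, let $W$ be the set of all

$$v=\frac1t\sum_{i,a}p_i(a)\,v_{i,a}\tag{4.3}$$

that arise from solutions with $\sigma\le1$. Collect all variables other than $v$ in a vector $\xi$, and write each equation as two inequalities. This gives matrices $B,B'$ and a vector $f$ with

$$W=\{v\ge0\mid B^Tv+(B')^T\xi\le f\text{ for some }\xi\ge0\}.$$

Here $f\ge0$, since its only non-zero entry comes from $\sigma\le1$. The set $W$ is bounded and contains $0$. By linear programming duality, for every $b\in\mathbb R^m$,

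$$Q(b):=\min\{f^Ty\mid By\ge b,\ B'y\ge0,\ y\ge0\}=\max_{v\in W}v^Tb.\tag{4.4}$$

Thus (4.4) defines a feasible instance of (1.1) with $z_{Adapt}=\max_{v\in W}h(v)$.

**4.2 Embedding in an Arbitrary Uncertainty Set.** It remains to choose the vectors $v_{i,a}$.

**LEMMA 4.2** *There is $\kappa=\kappa(\delta)$ such that the following holds for all large $s$, with $n=\lfloor s/(\log s)^{\kappa-1}\rfloor$. Let $U\subset[0,1]^m$ be compact and convex with $\log^2m\le s$, and let $w\in\Delta$. Then a circuit of size $2^{O(n/\log n)}$ maps each formula $\phi$ with $n$ clauses to a problem (4.4) such that:*

*(a) if $\phi$ is satisfiable, some $v\in W\cap\Delta$ has $h(v)\ge g_s(w)-\delta$;*

*(b) if $\phi$ is unsatisfiable, every $v\in W$ has $h(v)\le h(w)+5\delta$.*

PROOF. Apply Lemma 4.1 with $R=m$, and put $\nu=2\ell/\delta^2$. Choose $\kappa>1$ so that $t\nu\le n(\log n)^{\kappa-1}$ for large $n$. Then $t\nu\le s$. Since $\log m\le\sqrt s$, for large $s$ we also have $t\log(m\ell)\le\ell$. In particular, $m$ and $t$ are at most $2^\ell$, and the system has size $2^{O(\ell)}$.

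Draw the $v_{i,a}$ as independent copies of $\hat w_\nu$. We claim that with positive probability

$$h\Big(\frac1t\sum_iv_{i,a_i}\Big)\ge g_s(w)-\delta\qquad\text{for all }(a_1,\dots,a_t)\in\Sigma^t,\tag{4.5}$$

$$h\Big(\frac1m\sum_{a\in S}v_{i,a}\Big)\le h(w)+2\delta\qquad\text{for all }i\text{ and all }S\subset\Sigma\text{ with }|S|=m.\tag{4.6}$$

The average in (4.5) is distributed as $\hat w_{t\nu}$, and $g_{t\nu}(w)\ge g_s(w)$ by Lemma 2.1(a). The average in (4.6) is distributed as $\hat w_{m\nu}$, and $g_{m\nu}(w)\le h(w)+\nu^{-1/2}\le h(w)+\delta$. By Lemma 2.1(b), the probability that some inequality fails is at most

$$2^{\ell t}\exp(-4\ell t)+t\,2^{\ell m}\exp(-4\ell m)<1.$$

Fix a table $(v_{i,a})$ that satisfies (4.5) and (4.6). It has size $2^{O(\ell)}$ and does not depend on $\phi$, so we can build it into the circuit.

Part (a) follows from Lemma 4.1(a) and (4.5). For (b), by homogeneity it suffices to consider $\sigma=1$. Split (4.3) into its heavy and light terms. The heavy part has total mass at most $3\delta$, so its $h$-value is at most $3\delta$. By (F) and (4.6), the light part of $\sum_ap_i(a)v_{i,a}$ has $h$-value at most $h(w)+2\delta$ for each $i$. Sublinearity of $h$ gives (b). $\square$

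**PROOF OF THEOREM 4.1.** Take $\delta<\epsilon/(6\gamma^2)$, and apply Lemma 4.2 to a vector $w$ that attains $\rho=\rho_s(U)$. Satisfiable formulas give $z_{Adapt}\ge\rho h(w)-\delta$, and unsatisfiable ones give $z_{Adapt}\le h(w)+5\delta$. Since $\rho\le\gamma$ and $h(w)\ge1/\gamma$,

$$\frac{\rho h(w)-\delta}{h(w)+5\delta}=\rho-\frac{(5\rho+1)\delta}{h(w)+5\delta}\ge\rho-6\gamma^2\delta>\rho-\epsilon.$$

Comparing a $(\rho-\epsilon)$-approximation with a fixed threshold therefore decides satisfiability.

The instances have length $2^{O(n/\log n)}$, and $s/(\log s)^\kappa=O(n/\log n)$. Composing the reduction with the assumed circuits, one for each possible length, gives a circuit of size $2^{O((C+1)n/\log n)}$ for formulas with $n$ clauses. For large $s_0$ this contradicts non-uniform ETH. $\square$

The bound also applies to finding a good first-stage decision. Add a first-stage variable $x$ of cost one and the row $x-f^Ty\ge0$, and give $y$ cost zero. A feasible first-stage decision within a factor $\alpha$ of optimal is then a number in $[z_{Adapt},\alpha z_{Adapt}]$.

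For a family $\mathcal U$ of sets, where $U$ lies in $\mathbb R^{m(U)}$, define

$$\rho(\mathcal U)=\inf_{k\ge1}\ \sup_{U\in\mathcal U}\ \rho_{s_k(U)}(U),\qquad s_k(U)=\big\lceil(\log 2m(U))^k\big\rceil.$$

**COROLLARY 4.1** *Suppose that $\gamma(U)\le\gamma$ for all $U\in\mathcal U$. If $\alpha>\rho(\mathcal U)$, the problems $\Pi_{Adapt}(U)$, $U\in\mathcal U$, can be approximated within $\alpha$ by circuits of size $2^{(\log2m)^{O(1)}}\mathrm{poly}(L)$. If $\alpha<\rho(\mathcal U)$, then under non-uniform ETH they cannot.*

PROOF. The first claim follows from Theorem 2.1. For the second, put $\epsilon=(\rho(\mathcal U)-\alpha)/2$, and suppose that circuits of size $2^{(\log2m)^a}L^C$ exist. For every $k$, some $U\in\mathcal U$ has $\rho_s(U)\ge\alpha+\epsilon$ at $s=s_k(U)\ge2^k$. For large $k$, we have $s\ge\max\{s_0,\log^2m\}$ and $(\log2m)^a\le\sqrt s\le s/(\log s)^\kappa$. This contradicts Theorem 4.1. $\square$

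**5. Optimality of Static Robust Solutions.** By Theorem 4.1, the guarantee of the static solution is hard to improve whenever $\rho_s$ stays close to $\rho_1$ for large $s$.

**5.1 Examples.** We verify Table 1. A hypercube contains $e$, so $h\equiv1$ on $\Delta$ and $\rho_s=1$.

*Ellipsoids.* If $U=\{u+Vz\mid\|z\|_2\le1\}\subset[0,1]^m$, the rows of $V$ have norm at most $1/2$, and $h(w)=u^Tw+\|V^Tw\|_2$. The classical second moment argument of Maurey gives

$$g_s(w)-h(w)\le\mathbb E\|V^T(\hat w_s-w)\|_2\le1/(2\sqrt s).$$

Since $h\ge1/2$, we get $\rho_s\le1+1/\sqrt s$.

*Budget sets.* For $0<\theta\le1$ and an integer $1\le\Gamma\le m$, consider the set of Bertsimas and Sim [7],

$$U=\{(e+\theta z)/(1+\theta)\mid\|z\|_\infty\le1,\ \|z\|_1\le\Gamma\}.$$

Here $(1+\theta)h(w)$ equals $1$ plus $\theta$ times the sum of the $\Gamma$ largest entries of $w$. Its minimum is $1+\theta\Gamma/m$. For $s\le\Gamma$ we have $g_s\equiv1$, so $\rho_s=\rho_1$. Thus, for large $\Gamma\ge\log^2m$ and under non-uniform ETH, circuits of size $2^{\Gamma/(\log\Gamma)^\kappa}L^C$ cannot improve the static guarantee by $\epsilon$.

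*Products.* Suppose that $U$ is a Cartesian product with $k$ factors of gap at least $\gamma_0$, and possibly other factors. In each of the $k$ factors, take a weight vector that minimizes its support function, and let $w$ be the average of these vectors. Then $h(w)\le1/\gamma_0$. Each of $s$ samples is alone in its factor with probability at least $1-s/k$, and some $b\in U$ equals one at all such samples. Hence

$$\rho_s(U)\ge(1-s/k)\,\gamma_0.\tag{5.1}$$

Also $\gamma(U_0^k)=\gamma(U_0)$, because support functions add over the factors. In this sense, every example of an adaptability gap becomes a hardness result with the same factor when many copies of the set are taken.

**5.2 The Factors Two and Four.** For the three bounds of [4] we give explicit reductions, so the ordinary ETH suffices. In the stochastic problem, the maximum in (1.1) is replaced by an expectation. Under cost uncertainty, $d$ varies jointly with $b$. In this subsection the uncertainty set is part of the input, and a polytope is given as a projection of an explicit system of inequalities.

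**THEOREM 5.1** *Assume ETH. For every $\epsilon>0$, no polynomial-time algorithm approximates:*

*(a) the adaptive problem within $2-\epsilon$, when the right hand side lies in a symmetric polytope;*

*(b) the stochastic problem within $2-\epsilon$, when the non-zero right hand sides are independent and uniform on $[0,1]$, and costs are encoded in binary;*

*(c) the adaptive problem within $4-\epsilon$, when the right hand side and one cost coefficient lie in a symmetric polytope.*

*All three uncertainty sets lie in the non-negative orthant, so by [4] static solutions attain the factors $2$, $2$ and $4$.*

PROOF. Apply Lemma 4.1 with $R=2t/\delta^3$. For large $n$, we have $1/\delta\le R\le2^\ell$ and $t\le2^\ell$. All instances below are constructed in time $2^{O(n/\log n)}$. It suffices to show that the ratio between the satisfiable and unsatisfiable cases approaches the stated factor as $\delta\to0$.

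(a) Use one coordinate for each pair $(i,a)$, and let $v_{i,a}$ be the corresponding unit vector. Put $S=\{b\ge0\mid\sum_ab_{i,a}=1\text{ for all }i\}$. If $\phi$ is satisfiable, $\max_{b\in S}Q(b)=1$. Otherwise, $\max_{b\in S}Q(b)\le3\delta+1/R\le4\delta$. For the symmetric polytope

$$U=\Big\{(e+z)/2\ \Big|\ \sum_a|z_{i,a}|\le1\text{ for all }i\Big\},$$

the value $\max_{b\in U}Q(b)$ is therefore $1$ in the first case and at most $1/2+2\delta$ in the second.

(b) Use $\nu=2\ell/\delta^2$ coordinates for each pair $(i,a)$, and let $v_{i,a}$ be uniform on them. Give $y$ cost zero. Add a first-stage variable $x$ of cost one, a recourse variable $y_0$ of cost $M=\delta^{-t\nu}$, and the row $x+y_0-f^Ty\ge0$. The optimal expected cost is

$$\min_{x\ge0}\ x+M\,\mathbb E[(Q(b)-x)^+].$$

If $\phi$ is satisfiable, $Q(b)$ is at least the average of $t\nu$ fixed coordinates. With probability $1/M$ they all exceed $1-\delta$. The cost is therefore at least $x+(1-\delta-x)^+\ge1-\delta$.

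If $\phi$ is unsatisfiable, Lemma 4.1(b) and (F) give $Q(b)\le1/2+4\delta$ unless, in some block, the coordinates of some $R$ labels have average above $1/2+\delta$. By Hoeffding's inequality, this has probability at most

$$t\,2^{\ell R}\exp(-4\ell R)\le\exp(-2\ell R)=\exp(-2t\nu/\delta)\le\delta/M.$$

Since $Q\le1$, the choice $x=1/2+4\delta$ costs at most $1/2+5\delta$.

(c) Return to the coordinates of (a). Give $y$ cost zero, and add a recourse variable $y_0$ of uncertain cost $\theta$ and the row $y_0-f^Ty\ge0$. Let $(b,\theta)$ range over

$$\mathrm{conv}\big(\{(b,1)\mid b\in S\}\cup\{(e-b,0)\mid b\in S\}\big).$$

This polytope is symmetric about $(e/2,1/2)$, and the adaptive value is the maximum of $\theta Q(b)$ over it. If $\phi$ is satisfiable, the value is $1$. Every point of the polytope has $b\le\theta b^1+(1-\theta)e$ for some $b^1\in S$. So if $\phi$ is unsatisfiable, the value is at most

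$$\max_{0\le\theta\le1}\theta(4\delta\theta+1-\theta)\le1/4+4\delta.\qquad\square$$

The cost $M$ in (b) is superpolynomial in the size of the instance. The theorem therefore does not conflict with sampling algorithms whose running time is polynomial in the ratio of recourse costs to first-stage costs.

**6. More General Models.** We give two extensions of the main result.

**6.1 General Convex Sets and Arbitrary Signs.** Now let $c,d,b'$ have arbitrary signs, and let $U$ be any compact convex set. After shifting and scaling the rows, we may assume that $U\subset[0,1]^m$. The shift is absorbed by a first-stage variable fixed to one. Let $z(\beta)$ be the value of (1.1) with $U$ replaced by $U-\beta e$, so that each uncertain row may be violated by $\beta$. Define

$$\omega_s(U)=\max_{w\in\Delta}\big(g_s(w)-h(w)\big).$$

**THEOREM 6.1** *Let $U\subset[0,1]^m$ be any compact convex set.*

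*(a) Within the bounds of Theorem 2.1, one can compute a list $P$ such that $z(\omega_s(U)+\epsilon)\le z_P\le z(0)$ for every instance.*

*(b) Assume non-uniform ETH. There are $\kappa=\kappa(\epsilon)$ and, for every $C$, a number $s_0=s_0(\epsilon,C)$ with the following property. If $s\ge\max\{s_0,\log^2m\}$ and $\omega_s(U)\ge\epsilon$, no family of circuits of size $2^{s/(\log s)^\kappa}L^C$ returns a number in $[z(\omega_s(U)-\epsilon),z(0)]$ for every instance of finite value.*

PROOF. Take $\delta<\epsilon/6$. For (a), run the procedure of Lemma 2.4 with $\alpha=1$ and $\beta=0,\delta,\dots,1$. The first success gives $h\le h_P+\omega_s(U)+5\delta$. By Lemma 2.2, the policy $\sum_p\lambda_p(b)y(p)$ violates each uncertain row by at most $\omega_s(U)+\epsilon$. No scaling is used, so the signs of the data play no role. As before, $z_P\le z(0)$.

For (b), apply Lemma 4.2 to a vector $w$ that attains $\omega_s(U)$. If $\phi$ is satisfiable, (4.4) gives $z(\beta)\ge g_s(w)-\delta-\beta$, and hence $z(\omega_s(U)-\epsilon)\ge h(w)+\epsilon-\delta$. Otherwise $z(0)\le h(w)+5\delta$, which is smaller. We conclude as in the proof of Theorem 4.1. $\square$

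**6.2 Multi-Stage Problems.** Return to the assumptions of Section 1.1, and let $U=U_1\times\dots\times U_T$. In the multi-stage problem, the recourse vector is split as $(y_1,\dots,y_T)$, and $y_j$ may depend only on $b_1\in U_1,\dots,b_j\in U_j$.

**THEOREM 6.2** *Let $\gamma(U)\le\gamma$ and $s\ge1$. There is a scenario tree with $2^{O(s^2\log^2m)}$ leaves, not depending on the instance, whose linear program yields a multi-stage policy within $\rho_s(U)+\epsilon$ of optimal. Consequently, Corollary 4.1 holds with the same threshold for multi-stage problems over such product sets, for any number of stages.*

PROOF. Put $\alpha=\rho_s(U)+\epsilon$ and $k=\lceil\gamma s/\epsilon\rceil$. Taking $w$ supported on one factor shows that $\gamma(U_j)\le\gamma$ and $\rho_s(U_j)\le\rho_s(U)$.

For the $\min\{k,T\}$ factors with the largest gaps, take the lists $P_j$ of Theorem 2.1. (A one-dimensional factor needs only the scenario $1$.) By (5.1), every other factor has $\gamma(U_j)\le\rho_s(U)+\gamma s/k\le\alpha$, so $P_j=\{e/\alpha\}$ is a scenario list for it. In both cases, each $b_j\in U_j$ satisfies $b_j\le\alpha\sum_{p\in P_j}\lambda^j_p(b_j)\,p$ for a probability vector $\lambda^j(b_j)$.

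The tree $P_1\times\dots\times P_T$ has the stated number of leaves. Its value is at most the multi-stage optimum, since the scenarios can be dominated stage by stage. Given an optimal solution on the tree, use $\alpha x$ and

$$y_j(b_1,\dots,b_j)=\alpha\sum_{p_1,\dots,p_j}\ \prod_{i\le j}\lambda^i_{p_i}(b_i)\ y_j(p_1,\dots,p_j).$$

This policy is non-anticipative. For each $b$, it is $\alpha$ times a convex combination of the solutions at the leaves, and it covers $b$. It is therefore feasible and costs at most $\alpha$ times the value of the tree.

The lower bound carries over because a two-stage instance is a multi-stage instance with all recourse in stage $T$. $\square$

**7. Conclusions.** For right hand side uncertainty with a bounded adaptability gap, the sequence $\rho_1(U)\ge\rho_2(U)\ge\cdots$ describes the trade-off between effort and approximation ratio. It does so unconditionally for the rank of a policy, and under non-uniform ETH for general algorithms. Static solutions attain its first term. For symmetric budget sets with a large budget and for products of many copies of a set, the sequence stays near that term for a long time. On these sets, robust solutions give essentially the best guarantee available to an efficient algorithm.

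Several questions remain. The exponents in our upper and lower bounds differ by polylogarithmic factors, so we do not determine the threshold for strictly polynomial time for every family. The instances of Section 4 have many deterministic rows with coefficients of both signs, and better algorithms may exist for special constraint matrices. Our algorithm does not cover integer recourse. Finally, for families with an unbounded gap we characterize only the additive error, and the multiplicative threshold remains open.

## References

[1] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. *STOC*, 2004.

[2] A. Ben-Tal, O. El Housni, and V. Goyal. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Mathematical Programming*, 182:57–102, 2020.

[3] A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99(2):351–376, 2004.

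[4] D. Bertsimas and V. Goyal. On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Mathematics of Operations Research*, 35(2):284–305, 2010.

[5] D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming*, 134:491–531, 2012.

[6] D. Bertsimas, V. Goyal, and X. A. Sun. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Mathematics of Operations Research*, 36(1):24–54, 2011.

[7] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.

[8] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[9] F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.

[10] Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han, and S.-H. Teng. Mixture selection, mechanism design, and signaling. *FOCS*, 2015.

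[11] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[12] M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Mathematical Programming*, 106:423–432, 2006.

[13] O. El Housni and V. Goyal. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research*, 46(2), 2021.

[14] U. Feige, K. Jain, M. Mahdian, and V. Mirrokni. Robust combinatorial optimization with exponential scenarios. *IPCO*, 2007.

[15] G. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159:557–569, 2016.

[16] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[17] B. Lin. A simple gap-producing reduction for the parameterized set cover problem. *ICALP*, 2019.

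[18] R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. *ACM Conference on Electronic Commerce*, 2003.

[19] W.-K. Mak, D. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24:47–56, 1999.

[20] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[21] M. Poss, J. Kurtz, M. Goerigk, and D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

[22] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
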